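# Sharp worst-case complexity of derivative-free separable cubic regularization with a lower bound on the step

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-free separable cubic regularization method of Custódio, Garmanjani and Raydan forces every step to have length at least $\xi/\sigma$, where $\sigma$ is the regularization parameter. We determine what this constraint costs in fixed dimension $n$, for fully-quadratic models and objective functions that are bounded below and have a bounded, Lipschitz continuous Hessian.

With $\xi$ fixed and subproblems solved globally, the gradient norm falls below $\epsilon$ within $O(\epsilon^{-43/23})$ iterations. The exponent $43/23$ is sharp when $n\ge3$, the models may be any that satisfy the fully-quadratic error bounds, and the sufficient decrease parameter is small relative to the Lipschitz constant of the Hessian. Even exact Taylor models can require order $\epsilon^{-9/5}$ iterations. Taking $\xi$ of order $\sqrt\epsilon$ restores the order $\epsilon^{-3/2}$. For the two subproblem strategies used in the original implementation, the worst case is $\Theta(\epsilon^{-3})$ under either choice of $\xi$, and it is attained by convex functions of two variables.

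**AMS Subject Classification:** 90C56, 90C60, 90C30, 65K05.

**Keywords:** Derivative-free optimization, cubic regularization, fully-quadratic models, worst-case complexity, lower bounds.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth but only its values can be computed. We count the iterations needed to reach a point with $\|\nabla f(x)\|\le\epsilon$.

When derivatives are available, cubic regularization needs $O(\epsilon^{-3/2})$ iterations [12], and this order cannot be improved [3, 4]. The same order is achieved with finite differences [5, 10]; see also [1] for the dependence on $n$. Martínez and Raydan [11] made the subproblem separable by regularizing with the $\ell_3$ norm in an eigenbasis of the Hessian. They accept steps by a cubic descent test, as in [2].

Custódio, Garmanjani and Raydan [9] gave a derivative-free version of this method. Their models are accurate on a ball of radius $\xi/\sigma$, and the step is constrained to be at least that long; a related device appears in [7]. For fully-quadratic models they derive an $O(\epsilon^{-3/2})$ bound after tying $\xi$ to $\sqrt\epsilon$. The bound assumes that every trial step gives a regularized model value no larger than that of the zero step [9, Assumption 4.4]. This is stated there to hold for global solutions of the subproblem. However, the zero step is infeasible, and the assumption can fail (Remark 2.1). We know of no analysis of the method without it.

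We supply such an analysis, with matching examples. Let $\xi=\xi_0\epsilon^\beta$, so that $\beta=0$ means that $\xi$ is fixed. We treat the global solution of the subproblem and the two substitutes implemented in [9, Section 5], which we call the strict and projection rules. In fixed dimension, and under Assumptions 2.1 and 2.2 below, the worst-case iteration counts are as follows.

| Rule | Range of $\beta$ | Worst case | The lower bound requires |
|---|---|---|---|
| global | $0\le\beta\le1/2$ | $\Theta(\epsilon^{-(43-17\beta)/23})$ | $n\ge3$, $L_H\ge C_0\alpha$ |
| strict, projection | $0\le\beta<1$ | $\Theta(\epsilon^{-3})$ | $n\ge2$ |
| all three | $\beta>1$ | $\Theta(\epsilon^{-3/2})$ | $n\ge1$ |

Here $L_H$ is the Lipschitz constant of the Hessian, $\alpha$ is the sufficient decrease parameter, and $C_0$ is an absolute constant. The worst case is taken over functions, admissible models, and spectral factorizations. Thus the order in $\epsilon$ claimed in [9] is correct for the global rule with $\beta=1/2$, but for no smaller $\beta$. At $\beta=1/2$ the implemented rules have twice the claimed exponent.

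Like the examples of [4], ours spread a bounded decrease over a long staircase. What is new is the way the step constraint wastes iterations.

Section 2 describes the method. Section 3 treats the strict and projection rules. Sections 4 and 5 prove the upper and lower bounds for the global rule, and Section 6 lists what remains open.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $t^+=\max\{t,0\}$. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on $n$, $\xi_0$, $\beta$, the other algorithmic parameters, and the constants in our assumptions. They never depend on $\epsilon$, which is always taken sufficiently small.

## 2 The Method and Its Step Rules

Let $L_g,L_H,F,\kappa$ be positive constants.

**Assumption 2.1** *The function $f$ is $C^2$, its Hessian is $L_H$-Lipschitz with norm at most $L_g$, and $f(x_0)-\inf f\le F$.*

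**Assumption 2.2** *A model built at $x$ with radius $r$ has gradient $\tilde g$ and symmetric Hessian $\tilde H$ satisfying $\|\tilde g-\nabla f(x)\|\le\kappa r^2$ and $\|\tilde H-\nabla^2f(x)\|\le\kappa r$.*

Up to constants, these are the error bounds that define a fully-quadratic model on the ball of radius $r$ [8]. The following is Algorithm 1 of [9] for such models.

**Algorithm 1.** Let $\alpha,\sigma_{small}>0$, $\eta>1$, $\xi=\xi_0\epsilon^\beta$ with $\xi_0>0$ and $\beta\ge0$, and $\Delta>\xi_0/\sigma_{small}$. For $k=0,1,\dots$:

**Step 1:** Set $\sigma=\sigma_{small}$.

**Step 2:** Build a model at $x_k$ with radius $r=\xi/\sigma$. Factor $\tilde H=Q\,\mathrm{diag}(d_i)\,Q^\top$ with $Q$ orthogonal and $d_1\le\dots\le d_n$. Put $a=Q^\top\tilde g$.

**Step 3:** Apply one of the rules below to the problem
$$\min\ \phi(y)=q(y)+\tfrac\sigma6\|y\|_3^3\quad\text{subject to}\quad r\le\|y\|_\infty\le\Delta, \tag{1}$$
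where $q(y)=\sum_i(a_iy_i+\frac12d_iy_i^2)$. Put $s=Qy$.

**Step 4:** If $f(x_k+s)\le f(x_k)-\alpha\|y\|_3^3$, accept $x_{k+1}=x_k+s$. Otherwise multiply $\sigma$ by $\eta$ and return to Step 2.

A pass through Steps 2–4 is a *trial*. The *trial radii* are the numbers $\xi\eta^{-j}/\sigma_{small}$, $j\ge0$. If $r_k$ and $s_k$ denote the accepted radius and step, then
$$f(x_k)-f(x_{k+1})\ge\alpha\max\{r_k^3,\ \|s_k\|^3/\sqrt n\}. \tag{2}$$
Let $N$ be the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$.

Put $q_i(t)=-|a_i|t+d_it^2/2$ and $\phi_i(t)=q_i(t)+\sigma t^3/6$, and let $t_i$ minimize $\phi_i$ on $[0,\Delta]$. Since $\phi_i'$ is strictly convex and $\phi_i'(0)\le0$, the function $\phi_i$ decreases on $[0,t_i]$ and increases on $[t_i,\Delta]$. Moreover,
$$|a_i|=d_it_i+\sigma t_i^2/2\qquad\text{if }t_i<\Delta. \tag{3}$$
Each rule returns $y$ with $a_iy_i\le0$ and $|y_i|=t_i$, except that some coordinates with $t_i<r$ are *raised* to $|y_i|=r$.

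- The **strict rule** raises every coordinate with $t_i<r$.
- The **projection rule** raises one coordinate with the largest $t_i$, if all $t_i<r$.
- The **global rule** raises one coordinate with the smallest $\phi_i(r)-\phi_i(t_i)$, if all $t_i<r$. This gives exactly the global solutions of (1).

**Remark 2.1** If $\tilde H\succeq0$ and $\|a\|_1<\xi r/6$, then $\phi(y)\ge-\|a\|_1\|y\|_\infty+\sigma\|y\|_\infty^3/6>0$ for every feasible $y$. In that case no rule satisfies [9, Assumption 4.4].

Two elementary facts will be used repeatedly.

**Lemma 2.1** *There is a constant $C_1$ such that a trial is accepted whenever $q(y)+C_1\|y\|_3^3\le0$. If the global rule raises coordinate $j$, then*
$$(d_j-d_1^+)\,r\le2|a_j|. \tag{4}$$

**Proof** Since $r\le\|s\|$, Taylor's theorem and Assumption 2.2 give $f(x_k+s)-f(x_k)\le q(y)+C\|s\|^3$. This proves the first claim. The second follows from
$$\phi_j(r)\le\phi_j(r)-\phi_j(t_j)\le\phi_1(r)-\phi_1(t_1)\le d_1^+r^2/2+\sigma r^3/6.\qquad\square$$

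## 3 Strict and Projection Rules

We begin with bounds that hold for all three rules.

**Lemma 3.1** *There is $c>0$ such that, if $\|\nabla f(x_k)\|>\epsilon$, every trial with $\sigma\ge6C_1$ and $r\le c\epsilon$ is accepted.*

**Proof** Since $|d_i|\lesssim1$ and $\sigma r\le\xi_0$, we have $\phi_i(|y_i|)\le\phi_i(r)\le-|a_i|r+Cr^2$. Also $\|a\|_1\ge\epsilon-\kappa r^2$. Hence $q(y)+C_1\|y\|_3^3\le\phi(y)\le0$ for small $c$. $\square$

For small $\gamma>0$, let $B_\gamma$ be a smooth convex nonincreasing function of one variable that equals $-\gamma v$ for $v\le F/(2\gamma)$ and is constant for $v\ge F/(2\gamma)+1$. We choose it with second and third derivatives $O(\gamma)$.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. For each rule, $N\lesssim\epsilon^{-3}$ if $\beta\le1$, and $N\lesssim\epsilon^{-3/2}$ if $\beta>1$. For each rule and each $\beta$, some $f$ satisfying Assumption 2.1 gives $N\gtrsim\epsilon^{-3/2}$.*

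**Proof** If $\beta\le1$, Lemma 3.1 gives $r_k\gtrsim\min\{\xi,\epsilon\}\gtrsim\epsilon$, and (2) applies.

If $\beta>1$, all radii are $o(\epsilon)$, so Lemma 3.1 gives $\sigma\lesssim1$ in every trial. Unless $\|y\|_\infty=\Delta$, (3) yields $|a_i+d_iy_i|\le\sigma t_i^2/2+|d_i|r$, and hence $\|\nabla f(x_{k+1})\|\le C\|s_k\|^2+o(\epsilon)$. Thus $\|s_k\|\gtrsim\sqrt\epsilon$ for $k\le N-2$, and (2) applies again.

For the last claim take $f(x)=B_{2\epsilon}(v)$, where $v$ is the last coordinate, and $x_0=0$. By (2), accepted steps have length $O(\sqrt\epsilon)$, and they must cover a distance $F/(4\epsilon)$. $\square$

The crude bound $\epsilon^{-3}$ is attained by both implemented rules.

**Theorem 3.2** *Let $n\ge2$ and $0\le\beta<1$. For the strict rule, and for the projection rule, there are a convex $f$ and a run satisfying Assumptions 2.1 and 2.2 with $N\gtrsim\epsilon^{-3}$. The models can be exact Taylor models, except for the projection rule with $\beta\ge1/2$.*

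**Proof** Write $x=(z,v)\in\mathbb R^{n-1}\times\mathbb R$ and let
$$f(z,v)=\tfrac{L_g}2\|z\|^2+B_\gamma(v).$$
Let $r$ be the trial radius in $(2\epsilon/L_g,2\eta\epsilon/L_g]$, and note that $r=o(\xi)$. We use the coordinate axes as eigenvectors and start at $v=0$.

We show that, while $v$ stays on the linear part of $B_\gamma$, every radius $\rho\ge\eta r$ is rejected. We also show that radius $r$ is accepted, maps $z$ to $-z$, and lowers $f$ by $O(r^3)$. We will have $\|z\|\ge r/2$, so the gradient norm exceeds $\epsilon$ and $N\gtrsim r^{-3}$ follows.

Moving a coordinate $z_i=\pm r/2$ by $\rho\ge\eta r$ raises $f$ by at least $L_g\rho(\rho-r)/2\gtrsim\rho^2$. For such a coordinate and $\rho\ge r$, (3) shows that the minimizer $t_z$ satisfies $r\lesssim t_z\le r/2$. For the last coordinate, an exact model gives $t_v=\sqrt{2\gamma\rho/\xi}$.

*Strict rule.* Take $\gamma=n\alpha r^2$ and all $z_i=\pm r/2$. Then $t_v\lesssim r$ in every trial. For $\rho\ge\eta r$, the move in $v$ gains only $O(r^2\rho)$, so the trial fails. For $\rho=r$ we have $t_v=o(r)$, and every coordinate moves by $r$. The decrease is $\gamma r=\alpha\|y\|_3^3$, so the trial is accepted.

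*Projection rule.* Take $z=(\pm r/2,0,\dots,0)$ and define $\gamma$ by $\gamma\sqrt{2\gamma r/\xi}=2\alpha r^3$. Then $\gamma\asymp r^{5/3}\xi^{1/3}$. For $\rho=r$ we have $t_v\asymp r(r/\xi)^{1/3}=o(r)$. Hence $z_1$ is raised, the decrease is $2\alpha r^3$, and the trial is accepted.

Now let $\rho\ge\eta r$. If $t_v<t_z$, then $z_1$ is raised, and the trial fails because $\gamma t_v=o(r^2)$. If $t_v\ge t_z$, then $\rho\gtrsim r^{1/3}\xi^{2/3}$. For $\beta<1/2$ this gives $r^2=o(\rho^3)$ and $\gamma=o(\rho^2)$. The decrease is then at most $L_gr^2/8+\gamma\|s\|=o(\|s\|^3)$, and the trial fails.

For $\beta\ge1/2$, add $\kappa\rho$ to the last diagonal entry of the model Hessian whenever $\rho>r$. Then
$$t_v\le\min\Big\{\frac{\gamma}{\kappa\rho},\sqrt{\frac{2\gamma\rho}{\xi}}\Big\}\le\Big(\frac{2\gamma^2}{\kappa\xi}\Big)^{1/3}\asymp r\Big(\frac r\xi\Big)^{1/9}=o(r),$$
so only the case $t_v<t_z$ occurs. $\square$

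Until the end of the linear part is approached, this $f$ is quadratic on the sampling balls. Any determined quadratic interpolation therefore produces the exact models used above.

## 4 Upper Bound for the Global Rule

In this section and the next, we use the global rule and assume $0\le\beta\le1/2$. We replace $f(x)$ by $\epsilon^{-3/2}f(\sqrt\epsilon\,x)$. This leaves $\sigma,\alpha,\kappa,L_H$ unchanged, makes the gradient tolerance $1$, and multiplies $L_g$ and $\Delta$ by $\epsilon^{-1/2}$. The numbers $F$ and $\xi$ become
$$\hat F=F\epsilon^{-3/2},\qquad K=\xi/\sqrt\epsilon\ge\xi_0.$$
Thus $\sigma=K/r$. Put $h=K^{-1/23}\lesssim1$. Our goal is $N\lesssim\hat Fh^{-17}$.

We consider only iterations $k\le N-2$, so that both endpoints have gradient norm above $1$. Such an iteration is *short* if $r_k\le r_c$, and *cheap* if $r_k\le c_*h^{17/3}$. The small constants $r_c,c_*\le1$ are fixed last, in this order. By (2), only $O(\hat Fh^{-17})$ iterations are not cheap.

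### 4.1 Short Iterations

A short iteration is preceded by a rejected trial, and the rejection carries information. Write $r=r_k$, $g=\nabla f(x_k)$, $H=\nabla^2f(x_k)$, and
$$\nu=\lambda_{\min}(H)^++r,\qquad\Lambda(\nu)=\nu+K^{1/3}\nu^{2/3}.$$

**Lemma 4.1** *In a short iteration:*

*(i) $\|s_k\|\lesssim r$, and $g=Hz+e$ for some $z,e$ with $\|z\|\lesssim r$ and $\|e\|\lesssim r^2$;*

*(ii) $1\lesssim\Lambda(\nu)r$;*

*(iii) $f(x_k)-f(x_k+w)\lesssim\Lambda(\nu)r^2$ whenever $\|w\|\lesssim r$.*

**Proof** In this proof, primes refer to the rejected trial with radius $r'=\eta r$. For small $r_c$ this trial exists and has $\sigma'\ge6C_1$. By Lemma 2.1 and global optimality,
$$\phi'(w)\ge(\sigma'/6-C_1)r'^3\quad\text{for every feasible }w. \tag{5}$$
Taking $w$ of length $r'$ along the $i$th axis gives $|a_i'|\le d_i'r'/2+C_1r'^2$. So the rejected model has eigenvalues at least $-Cr$ and admits a decomposition as in (i). By Assumption 2.2, both properties pass to $(g,H)$ and to the accepted model. In particular, $d_i\ge-Cr$ and $|a_i|\lesssim(d_i^++r)r$. Now $\phi_i(t_i)\le0$ and $\sigma\ge\sigma_{small}$ force $t_i\lesssim r$. This proves (i), and (3) applies.

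Let $\|w\|\lesssim r$. Replacing $w_1$ by $r'$ gives a feasible point of the rejected trial. Since $|d_1'|\lesssim\nu$ and $|a_1'|\lesssim\nu r$, this replacement increases $\phi'$ by at most $\sigma'r'^3/6+C\nu r^2$. Hence (5) gives $\phi'(w)\ge-C\nu r^2$.

Apply this to the downhill step of length $t_i$ along the $i$th eigenvector of the accepted model. The two quadratic models differ there by $O(r^3)$, and $\sigma'\|w\|_3^3\le\sigma t_i^3$. So $\phi_i(t_i)\ge-C\nu r^2$. By (3), $\phi_i(t_i)=-d_it_i^2/2-\sigma t_i^3/3$. Therefore
$$|d_i|t_i^2+\sigma t_i^3\lesssim\nu r^2,\qquad\sigma t_i^2\lesssim K^{1/3}\nu^{2/3}r. \tag{6}$$

Suppose coordinate $j$ is raised. If $d_j<0$ or $t_j\ge r/4$, then $|d_j|\lesssim\nu$. Otherwise (3) and (4) give $d_jr\le d_1^+r+d_jr/2+\sigma t_j^2$. In all cases $|d_j|\lesssim\Lambda(\nu)$. It follows from (3) and (6) that $|a_i+d_iy_i|\lesssim\Lambda(\nu)r$ for every $i$. So $1<\|\nabla f(x_{k+1})\|\lesssim\Lambda(\nu)r$, which is (ii).

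Finally, for $0\le t\lesssim r$, (3) and (6) give
$$-q_i(t)=d_i(t_it-t^2/2)+\sigma t_i^2t/2\lesssim\Lambda(\nu)r^2.$$
Summing over $i$ and adding the $O(r^3)$ model error proves (iii). $\square$

Let $p$ be a stationary point with $\mu=\lambda_{\min}(\nabla^2f(p))>0$. The closed ball with center $p$ and radius $\mu/(4nL_H)$ is a *well* of *curvature* $\mu$. Distinct wells are disjoint, because $f$ is strictly convex on the double of the larger one. For $x$ in a well, put $E(x)=f(x)-f(p)$. With $z=x-p$,
$$\big|E(x)-\tfrac12z^\top\nabla^2f(p)z\big|\le\tfrac{\mu}{24n}\|z\|^2. \tag{7}$$
Outside the wells, put $E(x)=\infty$. A short iteration is *inner* if $x_k$ and $x_{k+1}$ lie in the same well, and *outer* otherwise.

**Lemma 4.2** *There is a constant $C_2$ such that, if an endpoint of a short iteration lies in a well with center $p$, then $\|x_k-p\|\le C_2r$. In an outer iteration, $r\gtrsim K^{-1/5}=h^{23/5}$, and any well containing $x_k$ has curvature $O(r)$.*

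**Proof** Suppose $\mu_0=\lambda_{\min}(H)\ge Cr$ with $C$ large. By Lemma 4.1(i), $\|\nabla f(x_k-z)\|\lesssim r^2$. Also, $f$ is $\mu_0/2$-strongly convex within distance $\mu_0/(2L_H)$ of $x_k$. So $f$ has a local minimizer within distance $r$ of $x_k-z$. For large $C$ its well contains both endpoints, and the iteration is inner.

Otherwise $\nu\lesssim r$. Any well containing an endpoint then has curvature and radius $O(r)$, and Lemma 4.1(ii) gives $1\lesssim K^{1/3}r^{5/3}$. $\square$

Since $17/3>23/5$, a cheap iteration is short and inner when $c_*$ is small. The same argument shows that its well has curvature $\mu\ge r$. Lemmas 4.1 and 4.2 then give
$$1\lesssim\Lambda(\mu)r,\qquad E(x_k)\lesssim\Lambda(\mu)r^2. \tag{8}$$

**Lemma 4.3** *Wells of curvature $\mu\ge h$ contain $O(\hat Fh^{-17}+\epsilon^{-1})$ cheap iterations in total.*

**Proof** By (2) and (8), one well contains $O(\Lambda(\mu)/r)$ cheap iterations of radius $r$. Summing over the trial radii $r\gtrsim1/\Lambda(\mu)$ gives $O(\Lambda(\mu)^2)$. For $\mu\ge h$ we have $\Lambda(\mu)^2\lesssim h^{-17}\mu^3$.

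We also have $\Lambda(\mu)\lesssim h^{-10}\mu^3$, so a cheap iteration has $E(x_k)\lesssim c_*^2\mu^3$. By (7), for small $c_*$ all later iterates in this well lie in its concentric half. A later step leaving the well therefore has length $\gtrsim\mu$ and lowers $f$ by $\gtrsim\mu^3$. Hence $\sum\mu^3\lesssim\hat F$ over the wells concerned, apart from one that may contain $x_N$. That well contributes $O(\Lambda(\mu)^2)=O(\epsilon^{-1})$, since $\mu,K\lesssim\epsilon^{-1/2}$. $\square$

### 4.2 A Potential for Shallow Wells

For cheap iterations in wells with $\mu<h$, (8) gives
$$r\gtrsim h^7,\qquad E(x_k)\lesssim h^{-7}r^2. \tag{9}$$
If $\beta=1/2$, then $h$ is constant and a small $c_*$ excludes these iterations. We may therefore assume that $\beta<1/2$, so that $h\to0$ like a power of $\epsilon$.

The idea is that cheap iterations use up the decrease available near the iterate, and that restoring it is expensive. We measure this decrease at a length scale $Z$. The measure is a relative of the second-order criticality measure of [6], modified so that raising a coordinate does not spoil it.

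Consider a vector $b$ and a symmetric matrix $A$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $b_i$ be the coordinates of $b$ in an orthonormal eigenbasis, and put $\lambda_{n+1}=\infty$. An index $m\in\{1,\dots,n\}$ is a *cut* if $\lambda_{m+1}>\lambda_m^+$. For a cut $m$, let $u_m(b,A)$ be the vector with coordinates $b_i/\lambda_i$ for $i>m$ and $0$ for $i\le m$. Put
$$E_m(b,A)=\sum_{i>m}\frac{b_i^2}{2\lambda_i}.$$

**Lemma 4.4** *Let $b=Az+e$. Suppose that $\|z\|,\|A-A'\|\lesssim r$ and $\|e\|,\|b-b'\|\lesssim r^2$. Suppose that, for some $\ell\ge r$, each of $A,A'$ has $m$ eigenvalues at most $\ell/4$ and $n-m$ eigenvalues at least $\ell/2$. Then $u=u_m(b,A)$ and $u'=u_m(b',A')$ satisfy*
$$\|u-u'\|\lesssim r^2/\ell,\qquad|E_m(b,A)-E_m(b',A')|\lesssim r^2\|u\|+r^4/\ell.$$

**Proof** Let $\chi$ be continuous, equal to $0$ below $\ell/4$, equal to $1$ above $\ell/2$, and linear in between. Then $P=\chi(A)$ and $P'=\chi(A')$ are the upper spectral projectors. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Applying this to $\chi(\lambda)$ and $\lambda\chi(\lambda)$ gives $\|P-P'\|\lesssim r/\ell$ and $\|AP-A'P'\|\lesssim r$.

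We have $Pb=APz+O(r^2)$ and $u=Pz+O(r^2/\ell)$. The same holds for the primed quantities with the same $z$. Hence $\|Pb-P'b'\|\lesssim r^2$, $\|u-u'\|\lesssim r^2/\ell$, and $\|u'\|\lesssim r$. The second estimate follows from the identity
$$2E_m(b',A')-2E_m(b,A)=(P'b'-Pb)^\top(u+u')-u^\top(A'-A)u'.\qquad\square$$

We attach a pair $(b,A)$ to each point $x$. If $x$ lies in a well with center $p$, take $A=\nabla^2f(p)$ and $b=A(x-p)$. Otherwise take $A=\nabla^2f(x)$ and $b=\nabla f(x)$. Write $E_m(x)=E_m(b,A)$. In a well, (7) gives, for every cut $m$,
$$\tfrac14(x-p)^\top A(x-p)\le E(x)\le E_m(x)+\lambda_m\|x-p\|^2. \tag{10}$$
Let $W$ be a large constant, chosen before $r_c$, and let $\delta=1/(32\sqrt n)$. Define
$$U_m(x)=E_m(x)+W^{n-m}Z^2\lambda_m^+,$$
$$\Phi_Z(x)=\min\Big\{E(x),\min_{m\text{ a cut}}U_m(x)\Big\},\qquad\Psi_Z=\max\{\Phi_Z,\delta Z\}.$$
Note that $\Phi_Z$ is nondecreasing in $Z$.

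**Lemma 4.5** *Let $0<Z\le2C_2h^{17/3}$.*

*(i) A short iteration increases $\Psi_Z$ by at most $C(K^{1/3}Z^{5/3}+Z)r^3$.*

*(ii) Suppose that the iteration is cheap, $Z\le2C_2r$, and $\Phi_{Z/2}(x_k)\ge2\delta Z$. Suppose also that $\Phi_Z(x_k)=E(x_k)$ or $\Phi_Z(x_k)<4\delta Z$. Then $\Psi_Z(x_k)-\Psi_Z(x_{k+1})\gtrsim Zr^2$.*

**Proof** Let $D=\Phi_Z(x_{k+1})-\Phi_Z(x_k)$. If the iteration is inner and $\Phi_Z(x_k)=E(x_k)$, then $D\le-\alpha r^3$, and both claims follow. We exclude this case from now on. Quantities without an argument refer to $x_k$.

Put $\omega=0$ for an inner iteration and $\omega=Z^2r$ for an outer one. In the latter case $Z\lesssim K^{-1/5}\lesssim r$, so
$$\omega\lesssim\min\{Zr^2,\ K^{1/3}Z^{5/3}r^3\}. \tag{11}$$

*Choice of a cut.* Let the cut $m_0$ minimize $U_m$. We claim that
$$U_{m_0}\le\Phi_Z+C\omega. \tag{12}$$
This needs proof only when the iteration is outer and $\Phi_Z=E$. Let $z_i$ be the coordinate of $z=x_k-p$ of largest modulus. For the cut $m$ with $\lambda_m=\lambda_i$, the inequality $E\le U_m$ and (7) give $\|z\|\lesssim Z$. The cut with $\lambda_m=\mu$ then has $U_m\le E+C\mu Z^2$. Since $\mu\lesssim r$, this proves (12).

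For $j>m_0$, compare $U_{m_0}$ with the value at the cut whose eigenvalue is $\lambda_j$. This gives
$$\lambda_j\ge W\lambda_{m_0}^+,\qquad(b_j/\lambda_j)^2\le2W^{n-m_0-1}Z^2. \tag{13}$$
Put $\tau=\max\{r,r^2/Z\}$. Let $m\ge m_0$ be the first index with $\ell:=\lambda_{m+1}\ge W\max\{\lambda_m,\tau\}$. It is a cut.

If $m\ne m_0$, then $\lambda_{m_0}<\tau$ by (13), and so $\lambda_m\le W^n\tau$. This cannot happen when $r\le Z$, because Lemma 4.1(ii) then gives $\nu\gtrsim h^3$, and hence $\lambda_1>r=\tau$. Consequently,
$$m\ne m_0\quad\Longrightarrow\quad W^{n-m}Z^2\lambda_m^+\lesssim Zr^2\ \text{ and }\ U_m\le U_{m_0}+CZr^2. \tag{14}$$

*Effect of the step.* By Lemmas 4.1 and 4.2, for large $W$ we can apply Lemma 4.4 twice. We compare $(\tilde g,\tilde H)$ with the pair attached to $x_k$, and $(\tilde g+\tilde Hs_k,\tilde H)$ with the pair attached to $x_{k+1}$. The constants in these applications do not depend on $W$.

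Put $\tilde E=E_m(\tilde g,\tilde H)$ and $\zeta=\|u_m(\tilde g,\tilde H)\|$. (If $m=n$, then $\tilde E=\zeta=1/\ell=0$ and the lemma is not needed.) By (13),
$$\zeta\le(2nW^{n-m_0-1})^{1/2}Z+Cr^2/\ell,\qquad r^2/\ell\le\min\{r,Z\}/W.$$
In particular $\zeta\lesssim Z$.

We claim that no coordinate $j>m$ is raised. Otherwise, since $d_1^+\le d_j/2$, (4) gives $r\le4\zeta$. For large $W$ this implies $r^2\le128nW^{n-m_0-1}Z^2$. The iteration is then inner, by Lemma 4.2. If $W\ge128nC_2^2$, then (10) gives $E\le E_{m_0}+\lambda_{m_0}C_2^2r^2\le U_{m_0}$. This is the excluded case.

So $|y_i|=t_i$ and $|a_i+d_iy_i|\le|a_i|$ for all $i>m$. For any $\theta\in[0,1]$, the step changes $\tilde E$ by
$$\sum_{i>m}q_i(t_i)\le\sum_{i>m}\phi_i(\theta|a_i|/d_i)\le-\theta\tilde E+\sigma\theta^3\zeta^3.$$
The eigenvalue $\lambda_m$ is unchanged in an inner iteration, and changes by $O(r)$ in an outer one. Lemma 4.4 therefore yields
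$$\Phi_Z(x_{k+1})\le U_m-\theta\tilde E+\sigma\theta^3\zeta^3+C(r^2\zeta+r^4/\ell+\omega). \tag{15}$$

*Proof of (i).* Taking $\theta=0$ and using (11), (12) and (14), we get $D\le CZr^2$. If $\Phi_Z\le\delta Z/2$ and $r_c$ is small, then $\Psi_Z$ does not change. Otherwise $U_m\ge\delta Z/2$, and one of two cases holds.

(a) $E_m\ge\delta Z/4$. Then $\tilde E\ge\delta Z/8$ for small $r_c$. Taking $\theta=C'r^2\le1$ in (15), with $C'$ a large constant, gives
$$D\le-Zr^2+CKZ^3r^5. \tag{16}$$

(b) $W^{n-m}Z^2\lambda_m^+\ge\delta Z/4$. Then $m=m_0$ by (14), $1/\ell\lesssim Z$, and $\tilde E\gtrsim\zeta^2/Z$. Take $\theta=C'Zr^2/\zeta$ if $\zeta>C'Zr^2$, and $\theta=0$ otherwise. For large $C'$ we get $D\le C(KZ^3r^5+Zr^4+\omega)$.

In both cases $D\le C\min\{Zr^2,KZ^3r^5\}+C(Zr^4+\omega)$. The minimum is at most
$$(Zr^2)^{2/3}(KZ^3r^5)^{1/3}=K^{1/3}Z^{5/3}r^3.$$
Together with (11), this proves (i).

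*Proof of (ii).* Outside the excluded case we have $\Phi_Z<4\delta Z$, and so $U_m\le5\delta Z$. From
$$2\delta Z\le\Phi_{Z/2}\le E_m+(U_m-E_m)/4$$
we obtain $E_m\ge\delta Z$. Thus (16) holds. Since $KZ^2r^3\lesssim h^{16/3}\to0$, we have $D\le-Zr^2/2$. As $\Phi_Z\ge2\delta Z$, claim (ii) follows. $\square$

We can now count all iterations.

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $0\le\beta\le1/2$. With the global rule, $N\lesssim\epsilon^{-(43-17\beta)/23}$.*

**Proof** We have $\hat Fh^{-17}\asymp\epsilon^{-(43-17\beta)/23}$. By Lemma 4.3, it remains to count the cheap iterations in wells with $\mu<h$, for $\beta<1/2$. We assign a scale $Z$ to each of them.

Let $z=x_k-p$. Since $\|Az\|\ge1-Cr^2\ge1/2$, some coordinate satisfies $\lambda_i|z_i|\ge16\delta$. Let $Z_0$ and $Z_1$ be the powers of two in $[|z_i|,2|z_i|)$ and $[C_2r,2C_2r)$, respectively. Then $Z_0\le Z_1$, and the bound on the Hessian gives $Z_0\gtrsim\sqrt\epsilon$. By (10) and the definition of $U_m$,
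$$\Phi_{Z_0/2}(x_k)\ge\lambda_iz_i^2/4\ge2\delta Z_0,\qquad\Phi_{Z_1}(x_k)=E(x_k).$$
Assign to the iteration the largest power of two $Z\in[Z_0,Z_1]$ with $\Phi_{Z/2}(x_k)\ge2\delta Z$. Either $Z=Z_1$ or $\Phi_Z(x_k)<4\delta Z$. By (9) and Lemma 4.5(ii),
$$\Psi_Z(x_k)\lesssim Z+h^{-7}Z^2\lesssim Z+K^{1/3}Z^{5/3},$$
$$\Psi_Z(x_k)-\Psi_Z(x_{k+1})\gtrsim Z\max\{Z,h^7\}^2.$$

By (2), the short iterations form $O(\hat F)$ maximal blocks of consecutive indices, and $\sum r_k^3\lesssim\hat F$. Fix $Z$. In each block, sum the changes of $\Psi_Z$ starting from the first iteration assigned to $Z$. Lemma 4.5(i) shows that the total number assigned to $Z$ is at most
$$C\hat F\,\frac{1+K^{1/3}Z^{2/3}}{\max\{Z,h^7\}^2}.$$
There are $O(\log(1/\epsilon))$ scales. Summing over them gives
$$O\big(\hat Fh^{-14}\log(1/\epsilon)+\hat FK^{1/3}h^{-28/3}\big)=O(\hat Fh^{-17}).\qquad\square$$

## 5 Slow Examples for the Global Rule

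We keep the scaling of Section 4. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals $1$ on $[-1/3,1/3]$. All models below have $\tilde H\succeq0$ and $|a_i|\le2$. In a trial of radius $\rho$ we therefore have
$$t_i\le G(\rho):=2\sqrt{\rho/K},\qquad0\le\sigma t_i^3/6\le-q_i(t_i)\le2G(\rho). \tag{17}$$

### 5.1 Exact Models

We first show that the order $\epsilon^{-3/2}$ fails even without model error.

**Theorem 5.1** *Let $n=2$ and $0\le\beta<1/2$. There is an $f$ satisfying Assumption 2.1 on which the global rule with exact Taylor models has $N\gtrsim\epsilon^{-(9-3\beta)/5}$.*

**Proof** Let $M$ be a large constant, and let $R$ be the trial radius in $[MK^{-1/5},\eta MK^{-1/5})$. Then $G(\rho)\le2M^{-5/2}\rho^3$ for $\rho\ge R$. Put $\lambda=8/R$ and $\gamma=\alpha\eta R^2$, and let $t>0$ solve $\lambda t+Kt^2/(2R)=2$. Thus $t\le G(R)$.

Let $\pi$ be smooth and $1$-periodic, with $|\pi|\le1$ and $\pi(v)=-v$ near $0$. With $w=z+tv/R$, define
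$$f(z,v)=\tfrac\lambda2\big(w+t\,\chi(w/R)\,\pi(v/R)\big)^2-\gamma v.$$
Flatten the last term beyond $v=\hat F/(2\gamma)$, as was done for $B_\gamma$. The third derivatives are $O(t/R^3+\gamma)=O(M^{-5/2})+o(1)$, and the Hessian is $O(\lambda)=o(\epsilon^{-1/2})$. So Assumption 2.1 holds for large $M$, with $x_0=(R/4,0)$.

Near $x_k=(R/4-kt,kR)$ we have $f=\frac\lambda2(z+kt)^2-\gamma v$. The gradient at $x_k$ is $(2,-\gamma)$ and the Hessian is $\mathrm{diag}(\lambda,0)$. By (4), every trial with $\rho\ge R$ raises $v$. For $\rho\ge\eta R$ the decrease is at most
$$\gamma\rho+2(G(\rho)+t)\le(\alpha/\eta+8M^{-5/2})\rho^3<\alpha\rho^3,$$
so the trial fails. For $\rho=R$ the step is $(-t,R)$. It leads to $x_{k+1}$ and lowers $f$ by $\alpha\eta R^3\ge\alpha(R^3+t^3)$, so it is accepted. Hence $N\gtrsim\hat F/R^3\asymp\hat FK^{3/5}$. $\square$

### 5.2 Fully-quadratic Models

To attain Theorem 4.1 we alternate two phases. In a shallow well, the iterates bounce across the minimizer $\gtrsim h^{-14}$ times. On a slope between wells, the amplitude of the bounces is restored at a cost $O(h^3)$.

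**Theorem 5.2** *There is an absolute constant $C_0$ with the following property. Let $n\ge3$, $L_H\ge C_0\alpha$ and $0\le\beta\le1/2$. Then there are an $f$ and a run of the global rule satisfying Assumptions 2.1 and 2.2 with $N\gtrsim\epsilon^{-(43-17\beta)/23}$.*

**Proof** Theorem 3.1 covers $\beta=1/2$, so assume $h\to0$. Let $M$ be a large constant. Let $r,R,T$ be the smallest trial radii that are at least $h^7$, $Mh^3$ and $Mh$, respectively. Put
$$\lambda=2/r,\qquad\gamma=\alpha\eta R^2,\qquad\mu=\alpha T.$$
We record that
$$\mu\rho^2\ge\tfrac12\alpha M\,G(\rho)\ \text{ for }\rho\ge r,\qquad G(\rho)=o(\rho^3)\ \text{ for }\rho\ge R. \tag{18}$$

*The function.* Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(t)=t$ for $|t|\le1/8$. We require $\psi\le0$ on the negative axis and exactly one sign change on the positive axis. We also require its integral over each half-axis to be $-2$. Then $\int_t^\infty\psi\le0$ for all $t$.

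Points $0=v_0<v_1<\cdots$, at least $2T$ apart, will be chosen below. For $(z,v)\in\mathbb R^{n-1}\times\mathbb R$, let $f(z,v)=\frac\lambda2\|z\|^2+B(v)$, where
$$B'(v)=-\gamma+\sum_j\Big[\gamma\,\chi\Big(\frac{v-v_j}T\Big)+\alpha T^2\psi\Big(\frac{v-v_j}T\Big)\Big].$$
The Hessian is $o(\epsilon^{-1/2})$, and $|B'''|\le C_0\alpha$ with $C_0=\|\psi''\|_\infty+1$.

Call $v$ a *slope point* if it is at distance at least $T$ from all $v_j$. The function $B$ has the following properties:

- $B(v_j\pm\rho)=B(v_j)+\mu\rho^2/2$ for $0\le\rho\le T/8$.
- $B$ drops by at least $2\alpha T^3$ across each of $[v_j-T,v_j]$ and $[v_j,v_j+T]$.
- If $v$ is some $v_j$ or a slope point, then $B(v-\rho)\ge B(v)$ for all $\rho>0$.

The run will keep $0.55r\le\|z\|\le0.7r$, so the gradient norm stays above $1$. Each model has $n-1$ *stiff* eigenvalues equal to $\lambda$ and one eigenvalue in $\{0,\mu\}$. Since $G(\rho)<\rho$ for $\rho\ge r$, every trial raises exactly one coordinate. By (4), a stiff coordinate $j$ can be raised only if
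$$|a_j|/\lambda\ge(1-o(1))\rho/2. \tag{19}$$

A trial is *neutral* if it uses the exact Hessian, the exact $z$-gradient, and an eigenbasis in which $z=\|z\|(1,1,0,\dots,0)/\sqrt2$. Since $0.7/\sqrt2<0.495$, a neutral trial raises $v$. Its move in $z$ has length at most $2G(\rho)$ and lowers $f$ by an amount in $[0,4G(\rho)]$.

*Forcing rejections.* At $v=v_j$, any radius $\rho>r$ can be made to fail. Use a neutral trial with $\tilde g_v=\kappa r^2$, which moves $v$ to the left. For $\rho\le T/8$, (18) shows that $f$ increases if $M$ is large. For larger $\rho$, the decrease is at most $4G(\rho)=o(\rho^3)$.

At a slope point, any radius $\rho\ge\eta R$ can be made to fail. If $\kappa\rho^2\ge2\gamma$, use a neutral trial with $\tilde g_v=\gamma$. It moves left and gains only $o(\rho^3)$. Otherwise $\rho\lesssim R$, and we use a neutral trial with the exact gradient. It stays on the linear part of $B$ and gains at most $\gamma\rho+o(\rho^3)\le(\alpha/\eta+o(1))\rho^3$.

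It therefore suffices to describe the accepted trials. A cycle starts at $v=v_j$ with $0.65r\le\|z\|\le0.7r$ and has four parts.

*1. Bouncing, with radius $r$.* Use the exact model and an eigenbasis in which $z=\|z\|(\cos\theta,\sin\theta,0,\dots,0)$. Consider the step that raises $z_1$. It leaves $v$ fixed and lowers $f$ by $2z_1-r$ plus a term in $[0,2G(r)]$. This decrease is continuous in $\theta$. It is at least $0.1r$ at $\theta=0$ and negative at $\theta=\pi/4$. Choose $\theta$ so that it equals $2\alpha r^3$.

We check that the global rule selects this step. We have $z_1=r/2+o(r)$, so $z_2\le(\sqrt{0.24}+o(1))r$. By (19), no other stiff coordinate can be raised. The step has $\phi\le\sigma r^3/6+2G(r)$, whereas raising $v$ gives
$$\phi\ge\sigma r^3/6+\mu r^2/2-4G(r).$$
By (18), the latter value is larger when $M$ is large.

The step is accepted because $\|y\|_3^3\le2r^3$. It lowers $\|z\|^2/r$ by exactly $2\alpha r^3$. Repeat until $\|z\|\le0.6r$. This takes $\gtrsim r^{-2}\asymp h^{-14}$ iterations.

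*2. Leaving, with radius $T$.* A neutral trial with $\tilde g_v=-\kappa r^2$ moves $v$ to $v_j+T$. It lowers $f$ by at least $2\alpha T^3$ and is accepted. It changes $z$ by $O(h^{12})=o(r)$.

*3. Restoring the amplitude, with radius $R$.* Put $\vartheta=\kappa Rr/4$ and $e=(\sin\vartheta\;z/\|z\|,\ \cos\vartheta)$. Use the exact gradient and $\tilde H=\lambda(I-ee^\top)$. The Hessian error is $\lambda\sin\vartheta\le\kappa R$.

Since $\vartheta=o(\gamma)$, we have $e^\top\nabla f<0$. By (19), the step is $Re$ plus a vector of norm at most $nG(R)\le2n\sqrt{\eta M}\,h^{13}$. On the other hand, $R\vartheta\ge\kappa M^2h^{13}/4$. So for large fixed $M$, the norm of $z$ increases by an amount $\asymp h^{13}$. Meanwhile $f$ decreases by $(1+o(1))\alpha\eta R^3$ and $\|y\|_3^3=(1+o(1))R^3$, so the step is accepted.

Repeat until $\|z\|\ge0.68r$, which takes $O(h^{-6})$ iterations. Then define $v_{j+1}$ as the current $v$ plus $T$. This definition is not circular: all points visited in this part are slope points, and the rejections above hold wherever the later $v_i$ lie.

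*4. Entering, with radius $T$.* A neutral trial with the exact gradient moves $v$ to $v_{j+1}$. As in part 2, it is accepted and changes $z$ by $o(r)$. The next cycle can begin.

One cycle lowers $B$ by $4\alpha T^3+\gamma(2T+O(Rh^{-6}))=O(h^3)$. We can therefore run $\asymp\hat Fh^{-3}$ cycles with a total decrease of at most $\hat F/2$. Beyond the last $v_j+T$, turn off the slope $-\gamma$ smoothly over a unit interval. Then Assumption 2.1 holds and $N\gtrsim\hat Fh^{-17}$. $\square$

These bounds carry over to function evaluations. Every iteration reaches a new point, whose value must be computed. By Lemma 3.1, every iteration makes $O(\log(1/\epsilon))$ trials. This gives the following.

**Corollary 5.1** *Suppose that each model costs at most $O(n^2)$ function evaluations. Under their respective hypotheses, the lower bounds of Theorems 3.1, 3.2, 5.1 and 5.2 hold for the number of function evaluations. The upper bounds of Theorems 3.1 and 4.1 hold for it with an extra factor $\log(1/\epsilon)$.*

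## 6 Conclusions and Final Remarks

The lower bound on the step was introduced in [9] to make a complexity proof possible, but it changes the complexity. Among the choices $\xi=\xi_0\epsilon^\beta$, and in the setting of our theorems, the global rule first attains the order $\epsilon^{-3/2}$ at $\beta=1/2$. The strict and projection rules attain it for $\beta>1$ and need order $\epsilon^{-3}$ for every $\beta<1$. The latter is worse than the $O(\epsilon^{-2})$ bound stated in [9] for fully-linear models.

Some limitations should be kept in mind. The hard functions depend on $\epsilon$, and we have not tracked the dependence of the constants on $n$. Theorem 5.2 chooses the models and their eigenbases adversarially within Assumption 2.2. We do not claim that a particular interpolation scheme produces them.

For the global rule with fixed $\xi$, the exponent in dimension two is only shown to lie between $9/5$ and $43/23$. The sharp exponents also remain open for the global rule with $1/2<\beta\le1$, and for the other two rules at $\beta=1$.
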